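# Valid causal inference with non-vanishing unobserved confounding and slowly converging nuisance estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moosavi, Gorbach and de Luna obtained uniformly valid confidence intervals for a causal mean in a sensitivity model where unobserved confounding is measured by a correlation $\rho$. Their result requires that $\rho$ tend to zero and that the product of the two nuisance errors be $o(n^{-1/2})$. We show that neither requirement is needed in general. If $\rho$ stays away from zero and the propensity score is not constant, an explicit estimator gives uniformly valid root-$n$ inference when the nuisance estimators converge at any polynomial rate, however slow. The distribution of the outcome error is unknown. In sparse models, this allows a number of relevant covariates almost as large as the sample size. We also prove converses for procedures that know only the accuracy of the nuisance fits. For fixed nonzero $\rho$ and a common rate, a polynomial rate is necessary. For $\rho\to0$, root-$n$ inference is possible exactly when the outcome and propensity errors satisfy $r_mr_g+|\rho|(r_m^2+r_g^2)=O(n^{-1/2})$.

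## 1 Introduction

Causal conclusions from observational data can fail because a confounder was not recorded, or because the adjustment for the recorded confounders is inaccurate. Sensitivity analysis deals with the first problem. The augmented inverse probability weighting (AIPW) estimator deals with the second, provided that the errors of the fitted outcome regression and propensity score have a product of order $o(n^{-1/2})$ (Robins, Rotnitzky and Zhao, 1994; Farrell, 2015; Chernozhukov et al., 2018). When all confounders are observed and only the accuracy of the fits is known, this product rate cannot be improved (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2024).

Moosavi, Gorbach and de Luna (2024), henceforth MGL, treat the two problems together. They use the selection model of Heckman (1979) as a sensitivity model, following Copas and Li (1997) and Genbäck and de Luna (2019), and subtract an estimated confounding bias from the AIPW estimator. Their Theorems 3 and 5 give uniformly valid inference under the product rate condition, provided that the sensitivity parameter $\rho$ tends to zero and that $\sqrt n\rho$ times the error of each fit vanishes.

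This paper strengthens that result in three ways. Theorem 1 covers every $\rho$ by a first-order correction. Theorem 2, the main result, shows that for $\rho$ bounded away from zero the product rate condition can be replaced by an arbitrarily slow polynomial rate. The reason is that confounding makes the shape of the treated outcome distribution depend on the propensity score, so higher moments of the residuals reveal the errors of the fits. Theorem 3 shows that both rate conditions are sharp.

Theorem 1 applies the standard debiasing method. Related first-order methods for sensitivity analysis and sample selection are given by Scharfstein et al. (2021) and Bjelac et al. (2026). Theorem 2 belongs to the literature on higher-order orthogonality (Robins et al., 2008; Mackey, Syrgkanis and Zadik, 2018). Bonhomme, Jochmans and Weidner (2024) obtain orthogonality of any order for parametric conditional likelihoods. Bonhomme et al. (2026) obtain it for moment conditions by combining observations that share a nuisance parameter. Here the error distribution is unknown and covariate values need not repeat. The closest work is Jin, Mackey and Syrgkanis (2025). They obtain robustness of any order in a partially linear model with independent non-Gaussian treatment noise, and show that first-order methods are optimal in that model when the treatment is binary. They observe that a $j$th cumulant can be estimated to the $j$th power of the nuisance error, and our recursion uses the same principle.

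Section 2 gives the estimators and the results. Section 3 verifies the rate conditions in sparse models, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2 Theory and method

We observe $n$ independent copies of $(X,T,Y)$, where $T$ is binary and $Y=TY(1)+(1-T)Y(0)$. Their distribution, the dimension of $X$ and $\rho$ may depend on $n$. The target is $\tau=E(Y(1))$; the average causal effect is treated in Section 5.5.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\lambda=\phi/\Phi$. We write $\|Z\|_q=(E|Z|^q)^{1/q}$ and $\|Z\|_{\psi_2}=\inf\{c>0:E\exp(Z^2/c^2)\le2\}$, and often omit the argument $X$. Fix a constant $C_0\ge10$.

**Assumption 1.** $Y(1)=f(X)+\xi$ and $T=I(g(X)+\eta>0)$, where $\xi=\rho\sigma\eta+\epsilon$. The variables $X,\eta,\epsilon$ are independent, $\eta\sim N(0,1)$, $E\epsilon=0$ and $\operatorname{var}(\xi)=\sigma^2$.

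**Assumption 2.** $|g|\le C_0$, $\;1/C_0\le\sigma\le C_0$, $\;\|f\|_3\le C_0$ and $\|\epsilon\|_5\le C_0$.

Assumption 1 is the sensitivity model of MGL, and inference is for a given $\rho$, as in their work. Assumption 2 consists of strict overlap and moment bounds. Put $\theta=\rho\sigma$, $e=\Phi(g)$, $m=E(Y\mid X,T=1)$ and $U=Y-m$. The moments of the truncated normal distribution give

$$
m=f+\theta\lambda(g),\qquad E(TU^2\mid X)=\sigma^2w(g),\qquad w(u)=\Phi(u)\{1+\rho^2\lambda'(u)\}. \tag{1}
$$

Since $1+\lambda'(u)=\operatorname{var}(\eta\mid\eta>-u)>0$, the function $w$ is bounded away from zero on $[-C_0,C_0]$, uniformly in $\rho$.

All estimators are cross-fitted. One half of the sample is used to obtain fits $\hat m$ and $\hat g$, with $\hat g$ truncated to $[-C_0,C_0]$. The average over the other half is denoted by $E_n$, and each unit in that half receives a score $\hat S_K$, defined below for each order $K\ge1$. The halves are then exchanged, and we set

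$$
\hat\tau_K=\frac1n\sum_{i=1}^n\hat S_{K,i},\qquad \hat V_K=\frac1n\sum_{i=1}^n(\hat S_{K,i}-\hat\tau_K)^2 .
$$

The scores are set to zero if a square root or an inverse is undefined, an event whose probability tends to zero.

We begin with $K=1$. Let $\hat e=\Phi(\hat g)$ and $\hat U=Y-\hat m$. For a smooth function $h$, let $h^\sharp=h(\hat g)+h'(\hat g)(T-\hat e)/\phi(\hat g)$. Define

$$
\hat\sigma^2=\frac{E_n[T\hat U^2]}{E_n[w^\sharp]},\qquad \hat\theta=\rho\hat\sigma,\qquad \hat\kappa=\frac{\rho E_n[\lambda^\sharp]}{2\hat\sigma E_n[w^\sharp]},
$$

$$
\hat S_1=\hat m+T\hat U/\hat e-\hat\theta\lambda^\sharp-\hat\kappa\,(T\hat U^2-\hat\sigma^2w^\sharp).
$$

The last term averages to zero and affects only the variance estimate. Let $S_1$ be the same expression with true functions and population means. Put $\Psi_1=S_1-\tau$ and $V_1=E\Psi_1^2$.

**Theorem 1.** Let Assumptions 1 and 2 hold, with any $\rho\in[-1,1]$. Suppose that $\|\hat m-m\|_2=O_P(r_m)$ and $\|\hat g-g\|_2=O_P(r_g)$, where $r_m,r_g\to0$, and put

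$$
\mathcal R_n=r_mr_g+|\rho|(r_m^2+r_g^2).
$$

Then $\hat\tau_1-\tau=O_P(n^{-1/2}+\mathcal R_n)$. If $\mathcal R_n=o(n^{-1/2})$, the following hold with $K=1$:

a. $\sqrt n(\hat\tau_K-\tau)=n^{-1/2}\sum_i\Psi_{K,i}+o_P(1)$;

b. $V_K$ is bounded away from zero and infinity, and $V_K^{-1/2}\sqrt n(\hat\tau_K-\tau)\to_dN(0,1)$;

c. $\hat V_K-V_K=o_P(1)$.

For example, with errors of order $n^{-1/3}$ the conditions of MGL require $\rho=o(n^{-1/6})$, whereas Theorem 1 covers every $\rho$. For fixed nonzero $\rho$, however, Theorem 1 needs both errors to be $o(n^{-1/4})$. We now remove this restriction.

**Assumption 3.** $|\rho|$ is bounded away from zero, and $\operatorname{var}(g(X))\ge1/C_0$.

Fix $K\ge2$ and let $L=4K+9$. Let $\mathcal J$ be the algebra of real polynomials in $t$ modulo $t^{L+1}$, with the Euclidean inner product of the coefficients. A smooth function of $t$ is identified with its Taylor polynomial at zero. One can divide by any element with a nonzero constant term. Expectations are taken coefficientwise, so they involve only finitely many moments.

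Write $[Z]_j$ for the coefficient of $t^j$ in $Z$. Let $\pi_k$ set the coefficients of orders $0,\dots,k$ to zero, and let $\mathcal J_k=\pi_k\mathcal J$. For $u\in\mathbb R$ and $1\le k\le K$, put $\lambda_u=\lambda(u+t)\in\mathcal J$ and

$$
\mathcal A_k(u)=\{A+B\lambda_u:\ \deg A\le k,\ \deg B\le k-1\}.
$$

Lemma 1 in the Appendix shows that $A$ and $B$ are unique in this representation. We use two known linear maps:

- $H_k(u)$ is the orthogonal projection onto $\mathcal A_k(u)^\perp$, which is a subspace of $\mathcal J_k$.
- $\ell(u)Z=[A]_1$, where $A+B\lambda_u$ is the orthogonal projection of $Z$ onto $\mathcal A_K(u)$.

With $\hat\theta$ as above, define

$$
\hat f=\hat m-\hat\theta\lambda(\hat g),\qquad W=\frac{T\exp\{t(Y-\hat f)/\hat\theta\}}{\Phi(\hat g+t)}\in\mathcal J,\qquad \hat\Omega_k=E_n[H_k(\hat g)],
$$

where $\hat\Omega_k$ is regarded as an operator on $\mathcal J_k$. Starting from $\hat M_1=1+\pi_1E_n[W]$, compute

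$$
D_k=\hat\Omega_k^{-1}E_n[H_k(\hat g)(W/\hat M_k)],\qquad \hat M_{k+1}=\hat M_k(1+D_k),\qquad k=1,\dots,K-1. \tag{2}
$$

The score is

$$
\hat S_K=\hat f+\hat\theta\,\hat\Gamma(\hat g)(W/\hat M_K),\qquad \hat\Gamma(u)=\ell(u)-E_n[\ell(\hat g)]\,\hat\Omega_K^{-1}H_K(u). \tag{3}
$$

The idea is as follows. With exact fits, $E(W\mid X)$ is the moment generating series of $\xi/\theta$. Errors in the fits multiply this series by a factor that lies in $\mathcal A_K(\hat g)$, up to terms of order $K+1$ in the errors. The map $\ell(\hat g)$ recovers $(f-\hat f)/\hat\theta$ from this factor. Recursion (2) estimates the unknown series accurately enough to divide it out.

The population version of (3) is

$$
S_K=f+\theta\,\Gamma(g)(W^0/M^0),\qquad W^0=\frac{T\exp(t\xi/\theta)}{\Phi(g+t)},\qquad M^0=E\exp(t\xi/\theta),
$$

where $\Gamma(u)=\ell(u)-E[\ell(g)]\Omega_K^{-1}H_K(u)$ and $\Omega_k=E[H_k(g)]$. Put $\Psi_K=S_K-\tau$ and $V_K=E\Psi_K^2$.

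**Theorem 2.** Fix $K\ge2$ and let Assumptions 1–3 hold, with $\|\epsilon\|_{2L+1}$ bounded. Suppose that

$$
\|\hat m-m\|_{2L}+\|\hat g-g\|_{2L}=O_P(r),\qquad r=o\big(n^{-1/(2K+2)}\big).
$$

Then statements a–c of Theorem 1 hold for $\hat\tau_K$.

Since $K$ is arbitrary, every polynomial rate is covered.

**Corollary 1.** Fix $K\ge1$. Let $\mathcal P_n$ be sets of distributions such that every sequence $P_n\in\mathcal P_n$ satisfies the conditions for a–c in Theorem 1 (if $K=1$) or Theorem 2 (if $K\ge2$). With $c_\alpha=\Phi^{-1}(1-\alpha/2)$,

$$
\sup_{P\in\mathcal P_n}\Big|\operatorname{pr}_P\Big(|\hat\tau_K-\tau|\le c_\alpha\sqrt{\hat V_K/n}\Big)-(1-\alpha)\Big|\to0 .
$$

**Proof.** Apply b and c along a sequence $P_n$ that comes within $1/n$ of the supremum. ∎

The union of these intervals over a set of values of $\rho$ is an uncertainty interval. Its asymptotic coverage is at least $1-\alpha$ if the set contains the true value and the conditions hold at that value.

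We next show that the conditions are sharp in the structure-agnostic sense of Balakrishnan et al. (2023). Regard $\hat m$ and $\hat g$ as given functions, and let $r_m,r_g$ be positive sequences tending to zero. Let $\mathcal Q_n$ consist of all distributions that satisfy Assumptions 1 and 2 with the given $\rho$, and

$$
\operatorname{var}(g)\ge1/C_0,\qquad \|\epsilon\|_{\psi_2}\le C_0,\qquad \|\hat m-m\|_{\psi_2}\le r_m,\qquad \|\hat g-g\|_{\psi_2}\le r_g .
$$

Fix $\alpha\in(0,1/2)$. We say that *root-$n$ inference is possible* if, for every sequence of fits, there are confidence intervals $I_n$ and a constant $D$ such that

$$
\liminf_n\inf_{P\in\mathcal Q_n}\operatorname{pr}_P(\tau\in I_n)\ge1-\alpha,\qquad \sup_{P\in\mathcal Q_n}\operatorname{pr}_P(|I_n|>D/\sqrt n)\to0. \tag{4}
$$

**Theorem 3.**

a. If $\rho\to0$, root-$n$ inference is possible if and only if $\mathcal R_n=O(n^{-1/2})$.

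b. Let $\rho$ be fixed with $0<|\rho|<1$, and let $r_m=r_g=r$. Root-$n$ inference is possible if and only if $r=O(n^{-\delta})$ for some $\delta>0$.

c. Let $\rho$ be fixed with $0<\rho^2\le1/2$, let $r_m=r_g=r$, and remove the restriction on $\operatorname{var}(g)$ from $\mathcal Q_n$. Root-$n$ inference is then possible if and only if $r=O(n^{-1/4})$.

Part a gives the exact boundary in the regime studied by MGL. Part b shows that Theorem 2 reaches the exact boundary for fixed confounding. Parts a and c together show that neither half of Assumption 3 can be dropped.

## 3 Example: sparse linear and probit models

Suppose that $X\in\mathbb R^p$, $m=X'\beta$ and $g=X'\gamma$, with $|\beta|_1,|\gamma|_1\le\sqrt s$ for a given $s$. This includes vectors of bounded Euclidean norm whose number of nonzero entries is of order $s$. On the training half, let $\hat\beta$ and $\hat\gamma$ minimize, over $|v|_1\le\sqrt s$, the respective averages of

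$$
T(Y-X'v)^2\qquad\text{and}\qquad \Lambda(X'v,T),\quad\text{where }\Lambda(z,T)=z\Phi(z)+\phi(z)-Tz .
$$

Both problems are convex. Set $\hat m=X'\hat\beta$, and let $\hat g$ be $X'\hat\gamma$ truncated to $[-C_0,C_0]$.

**Corollary 2.** Let Assumptions 1–3 hold. Suppose that the coordinates of $X$ are uniformly bounded, that $E(XX')$ is nonsingular, and that $\|X'v\|_{\psi_2}\le C\|X'v\|_2$ for all $v$ and a constant $C$. Suppose that

$$
s\log(2p)=O(n^{1-\delta})\quad\text{for some }\delta\in(0,1).
$$

If $K+1>2/\delta$ and $\|\epsilon\|_{2L+1}$ is bounded, then the conclusions of Theorem 2 and Corollary 1 hold.

For comparison, with the usual lasso rate $\{s\log p/n\}^{1/2}$ for both fits, the product rate condition requires $s\log p=o(\sqrt n)$.

## 4 Discussion

In this sensitivity model, valid root-$n$ inference does not require the confounding to vanish. In terms of the nuisance rates required, a fixed nonzero $\rho$ is easier than $\rho=0$.

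The gain has a cost. Theorem 2 needs more moments and stronger error norms than Theorem 1, and it uses Assumption 1 beyond the first two conditional moments. We do not claim that $\hat\tau_K$ is efficient, and its variance may be large. Some inflation is unavoidable: the proof of Theorem 3b shows that the constant $D$ in (4) must diverge as the exponent $\delta$ tends to zero. The results are asymptotic, and we have not studied finite-sample performance. Finally, an analysis whose range of $\rho$ includes zero still needs the product rate at that point, by Theorem 3a.

## 5 Appendix

The constants $c,C>0$ may depend on $K$ and on the assumed bounds, but not on $n$. In Sections 5.1 and 5.2 we argue for one half of the sample; averaging the two expansions gives the results. There, $E$ and the norms integrate over a new observation, with all estimated quantities held fixed.

If a function $\hat\chi$ is determined by the training half and $\|\hat\chi-\chi\|_2=o_P(1)$, then the conditional Chebyshev and Markov inequalities give

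$$
(E_n-E)[\hat\chi-\chi]=o_P(n^{-1/2}),\qquad E_n[(\hat\chi-\chi)^2]=o_P(1). \tag{5}
$$

By Lyapunov's theorem and the law of large numbers, statements b and c follow from a once we have shown that

$$
E_n[(\hat S_K-S_K)^2]=o_P(1),\qquad \|S_K\|_q\le C\text{ for some }q>2,\qquad V_K\ge c. \tag{6}
$$

For the last bound we use the following fact. The event $T=1$ contains the event $\eta\in(C_0,C_0+1)$, and norms on a finite-dimensional space are equivalent. Hence, if $\psi$ is a polynomial of bounded degree whose coefficients depend on $(X,\epsilon)$,

$$
E[T\psi(\eta)^2\mid X,\epsilon]\ge c\times(\text{sum of the squared coefficients of }\psi). \tag{7}
$$

### 5.1 Proof of Theorem 1

Let $\Delta=\hat m-m$, and consider the four averages

$$
E_n[\hat m+T\hat U/\hat e],\qquad E_n[\lambda^\sharp],\qquad E_n[w^\sharp],\qquad E_n[T\hat U^2].
$$

Each equals its version with the true functions, plus $o_P(n^{-1/2})$, plus a bias. The biases are respectively $O_P(r_mr_g)$, $O_P(r_g^2)$, $O_P(r_g^2)$ and $O_P(r_m^2)$, for the following reasons.

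- For the first average, use (5) and note that the bias is $E[\Delta(1-e/\hat e)]$.
- For the next two, use (5) and note that $E(h^\sharp\mid X)$ is the linear Taylor polynomial of $h\circ\Phi^{-1}$ at $\hat e$, evaluated at $e$.
- For the last, write $T\hat U^2=TU^2-2TU\Delta+T\Delta^2$, and use $E(TU\mid X)=0$ and $E(TU^2\mid X)\le C$.

By (1), the versions with the true functions have means $Em$, $E\lambda(g)$, $Ew(g)$ and $\sigma^2Ew(g)$. The last three are bounded away from zero and infinity. Therefore

$$
\hat\sigma-\sigma=O_P(r_m^2+r_g^2+n^{-1/2}). \tag{8}
$$

Now $E_n[\hat S_1]$ is the first average minus $\rho$ times a smooth function of the other three. Taylor expansion gives

$$
E_n[\hat S_1]-\tau=E_n[\Psi_1]+O_P(\mathcal R_n)+o_P(n^{-1/2}).
$$

Since $E\Psi_1=0$ and $\|S_1\|_{5/2}\le C$, this proves the rate and statement a.

It remains to check (6). Note that $\hat\kappa=O_P(|\rho|)$, and that its population value satisfies $c|\rho|\le|\kappa|\le C|\rho|$. In $E_n[(\hat S_1-S_1)^2]$, the only term not covered by (5) and the consistency of $\hat\sigma$ and $\hat\kappa$ is

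$$
\hat\kappa^2E_n[T\Delta^4]\le\hat\kappa^2\,n\,(E_n[\Delta^2])^2=O_P(n\mathcal R_n^2)=o_P(1).
$$

On $T=1$, the variable $\Psi_1$ is $U/e-\kappa U^2$ plus a function of $X$. Given $X$ and $T=1$, the variance of $U$ is at least $c$ and that of $U^2$ is at most $C$. Thus $V_1\ge c$ when $|\rho|$ is below a small constant. For larger $|\rho|$, apply (7): as a polynomial in $\eta$, the expression has leading coefficient $-\kappa\theta^2$, which is bounded away from zero. ∎

### 5.2 Proof of Theorem 2

We need two lemmas. The first is proved by the determinant method for zero estimates (Shidlovskii, 1989).

**Lemma 1.** Let $u\ne v$, and let $A,B_1,B_2$ be polynomials of degree at most $K$. If $A+B_1\lambda_u+B_2\lambda_v=0$ in $\mathcal J$, then $A=B_1=B_2=0$. Consequently, $H_k(u)$ and $\ell(u)$ are smooth in $u$, and under Assumptions 2 and 3 the eigenvalues of $\Omega_k$ on $\mathcal J_k$ are at least $c$.

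**Proof.** Put $z_1=u+t$, $z_2=v+t$ and $R_i=1/\lambda(z_i)$, viewed as analytic functions of real $t$. Then $R_i'=1+z_iR_i$. As $t\to+\infty$, we have $R_i\sim\sqrt{2\pi}\exp(z_i^2/2)$. The ratio of any two of the functions

$$
1,\quad R_2,\quad R_1,\quad R_1R_2 \tag{9}
$$

therefore grows or decays at least exponentially. Hence they are linearly independent over the field $\mathbb R(t)$ of rational functions. Their span is closed under differentiation.

Suppose that $A,B_1,B_2$ are not all zero. Then $G=AR_1R_2+B_1R_2+B_2R_1$ is nonzero and has a zero of order at least $L+1$ at the origin. Let $\mathcal D$ be the span over $\mathbb R(t)$ of $G$ and all its derivatives. It is closed under differentiation, and it has a basis $G,\dots,G^{(q-1)}$ with $q\le4$.

We claim that $1\in\mathcal D$. First, no rational function $y$ satisfies

$$
1+y'=z_iy. \tag{10}
$$

Indeed, a complex pole of $y$ would give a pole of higher order on the left, and a polynomial solution is excluded by comparing degrees.

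Choose a nonzero $h\in\mathcal D$ whose last nonzero coordinate in the list (9) comes as early as possible, and scale that coordinate to one. If $h\ne1$, there are three cases. In each, the displayed combination of $h'$ and $h$ belongs to $\mathcal D$ and ends earlier in the list, so it is zero.

- If $h=R_2+y$, then $h'-z_2h=0$, which is (10).
- If $h=R_1+xR_2+y$, then $h'-z_1h=0$. The coordinate of $R_2$ gives $x'=(u-v)x$, so the rational function $x$ is zero. The coordinate of $1$ then gives (10).
- If $h=R_1R_2+yR_1+xR_2+x_0$, then $h'-(z_1+z_2)h=0$. The coordinate of $R_1$ gives $1+y'=z_2y$, which is (10).

All three cases are impossible, so the claim holds.

Write $1=\sum_{j<q}c_jG^{(j)}$ with $c_j\in\mathbb R(t)$. The coordinates of $G^{(j)}$ in (9) are polynomials of degree at most $K+j$. The $q\times4$ matrix of these coordinates has a nonzero $q\times q$ minor $\Pi$, whose degree is at most $4K+6$. By Cramer's rule, each $\Pi c_j$ is a polynomial. So $\Pi=\sum_j(\Pi c_j)G^{(j)}$ has a zero of order at least $L-2=4K+7$, a contradiction. This proves the first statement.

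Taking $B_2=0$ shows that $1,\dots,t^k,\lambda_u,\dots,t^{k-1}\lambda_u$ are linearly independent in $\mathcal J$ for every $u$. The least squares formulas then show that $H_k$ and $\ell$ are smooth.

The first statement also shows that $\mathcal A_k(u)\cap\mathcal A_k(v)$ consists of the polynomials of degree at most $k$. Hence $H_k(u)+H_k(v)$ is positive definite on $\mathcal J_k$ for $u\ne v$. By compactness, this is uniform over $|u|,|v|\le C_0$ with $|u-v|\ge c$. If $g^*$ is an independent copy of $g(X)$, Assumptions 2 and 3 give $\operatorname{pr}(|g-g^*|\ge c)\ge c$ for some $c>0$. The eigenvalue bound follows from $2\Omega_k=E[H_k(g)+H_k(g^*)]$. ∎

**Lemma 2.** Let $1\le k\le K$, $|u|\le C_0$, $a,b\in\mathbb R$, $0<\delta\le1$ and $|d|\le\delta^2$. Put $x=|a|+|b|+\delta$ and

$$
F=\exp(at)\,\frac{\Phi(u+t+b+td)}{\Phi(u+t)}\in\mathcal J .
$$

Then $\|F-1\|\le Cx(1+x)^L$. Suppose further that $Q\in\mathcal J$ has $[Q]_0=1$, $[Q]_1=0$ and $|[Q]_j|\le\delta^{\min(j,k)}$ for all $j$. Then there is $A+B\lambda_u\in\mathcal A_k(u)$ with $[A]_1=a$ such that

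$$
\|QF-\pi_kQ-A-B\lambda_u\|\le Cx^{k+1}(1+x)^L .
$$

**Proof.** Let $Q^-=Q-\pi_kQ$. For $h\in[0,1]$, put

$$
N_h=\frac{\Phi(u+t+hb+h^2td)}{\Phi(u+t)},\qquad Z_h=Q^-(ht)\exp(aht)N_h .
$$

For $i\le k+1$, the $i$th derivatives in $h$ of the three factors of $Z_h$ have norms at most

$$
C\delta^i,\qquad C|a|^i(1+|a|)^L,\qquad C(|b|+\delta)^i,
$$

respectively. The last bound follows from the chain rule, because each derivative of $\Phi$ is bounded and $|d|\le\delta^2\le\delta$. Integrating the derivative of $\exp(aht)N_h$ over $[0,1]$ gives the bound on $F-1$. By Taylor's theorem, $Z_1=Q^-F$ is within $Cx^{k+1}(1+x)^L$ of the sum of the Taylor coefficients of $Z_h$ of orders $0,\dots,k$ in $h$.

We now identify this sum. The coefficient of $h^i$ in $Q^-(ht)\exp(aht)$ is a multiple of $t^i$. Also $N_0=1$, and for $j\ge1$ the coefficient of $h^j$ in $N_h$ is

$$
\sum_{i+2l=j}\frac{b^id^lt^l}{i!\,l!}\,\frac{\phi^{(i+l-1)}(u+t)}{\Phi(u+t)} .
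$$

This is $\lambda_u$ times a polynomial of degree at most $l+(i+l-1)=j-1$. The sum therefore has the form $A+B\lambda_u$, where $\deg B\le k-1$ and $A$ is $Q^-\exp(at)$ truncated at degree $k$. In particular, $[A]_1=a$.

Finally, $QF-Q^-F-\pi_kQ=(\pi_kQ)(F-1)$ has norm at most $C\delta^kx(1+x)^L$. ∎

We turn to the theorem. By increasing $r$ if necessary, we may assume that

$$
n^{-1/2}\le r^K,\qquad r^{K+1}=o(n^{-1/2}).
$$

**Step 1: the conditional mean of $W$.** Put

$$
a=(f-\hat f)/\hat\theta,\qquad b=g-\hat g,\qquad d=\theta/\hat\theta-1,\qquad M=E\exp(t\xi/\hat\theta).
$$

By (8) and $K\ge2$, we have $d=O_P(r^2)$. By (1) and Assumption 3, $\|a\|_{2L}+\|b\|_{2L}=O_P(r)$. Moreover, $[M]_0=1$, $[M]_1=0$ and $M-M^0=o_P(1)$, and $M$ and $1/M$ are $O_P(1)$.

Completing the square gives $E[T\exp(z\eta)\mid X]=\exp(z^2/2)\Phi(g+z)$. Since $\epsilon$ is independent of $(X,\eta)$, it follows that $E[T\exp(t\xi/\hat\theta)\mid X]=M\,\Phi(g+t\theta/\hat\theta)$ in $\mathcal J$. Hence

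$$
E(W\mid X)=MF, \tag{11}
$$

where $F$ is as in Lemma 2 with $u=\hat g(X)$. If $\delta=O_P(r)$, Hölder's inequality gives

$$
E[x^{k+1}(1+x)^L]=O_P(r^{k+1}),\qquad 0\le k\le K. \tag{12}
$$

**Step 2: sample averages.** Every variable averaged in the construction of $\hat\tau_K$ from $\hat\theta$ is a linear combination of a fixed number of variables of the forms

$$
\hat m(X),\qquad h(\hat g(X)),\qquad h(\hat g(X))\,T\hat U^j\quad(0\le j\le L), \tag{13}
$$

with known smooth functions $h$. The coefficients are polynomials in $\hat\theta^{\pm1}$ and in the entries of $1/\hat M_k$, $\hat\Omega_K^{-1}$ and $E_n[\ell(\hat g)]$.

The functions (13) depend only on the training half. Since $E(TU^{2L}\mid X)\le C$, each is within $o_P(1)$ in $L_2$ of its version with the true $m$ and $g$, and that version has bounded second moment. So (5) applies to them. Replacing $E_n$ by $E$ therefore costs $O_P(n^{-1/2})$ whenever the coefficients are $O_P(1)$, even though the coefficients depend on the evaluation half. In particular, $\hat\Omega_k-\Omega_k=o_P(1)$, and Lemma 1 gives $\hat\Omega_k^{-1}=O_P(1)$.

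**Step 3: the recursion.** Let $Q_k=M/\hat M_k$. We show by induction that, for $1\le k\le K$,

$$
[Q_k]_0=1,\qquad [Q_k]_1=0,\qquad [Q_k]_j=O_P(r^{\min(j,k)})\quad(2\le j\le L). \tag{14}
$$

By (11), (12) and the bound on $F-1$, we have $E_n[W]=M+O_P(r)$. Thus $\hat M_1=M+O_P(r)$. The first two coefficients of $\hat M_1$ and $M$ agree, so (14) holds for $k=1$.

Suppose that (14) holds for some $k<K$. With probability tending to one, Lemma 2 then applies to $Q_k$ with a $\delta$ of order $O_P(r)$. We have $E(W/\hat M_k\mid X)=Q_kF$, and $H_k(\hat g)$ annihilates $\mathcal A_k(\hat g)$. By (12),

$$
E[H_k(\hat g)(W/\hat M_k)]=E[H_k(\hat g)]\,\pi_kQ_k+O_P(r^{k+1}).
$$

Since $n^{-1/2}\le r^{k+1}$, Step 2 gives $D_k=\pi_kQ_k+O_P(r^{k+1})=O_P(r^k)$.

As $D_k\in\mathcal J_k$, the element $Q_{k+1}=Q_k/(1+D_k)$ has the same coefficients as $Q_k$ up to order $k$. Also $Q_{k+1}-1=O_P(r)$, so

$$
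Q_{k+1}=Q_k-D_k-D_k(Q_{k+1}-1)=Q_k-\pi_kQ_k+O_P(r^{k+1}).
$$

The coefficients of order above $k$ are thus $O_P(r^{k+1})$, which proves (14) for $k+1$.

**Step 4: the expansion.** By definition, $\hat\Gamma(u)(A+B\lambda_u)=[A]_1$ on $\mathcal A_K(u)$. Lemma 2 with $k=K$, together with (11) and (12), gives

$$
E\hat S_K=E[\hat f+\hat\theta a]+\hat\theta\,E[\hat\Gamma(\hat g)]\,\pi_KQ_K+O_P(r^{K+1}).
$$

The first term is $Ef=\tau$. By (3), $E_n[\hat\Gamma(\hat g)]$ vanishes on $\mathcal J_K$, so Step 2 shows that the second term is $O_P(n^{-1/2}r^K)$. Hence

$$
E\hat S_K=\tau+o_P(n^{-1/2}).
$$

By (14), $\hat M_K-M^0=o_P(1)$. The coefficients of $\hat S_K$ in (13) therefore differ by $o_P(1)$ from those of $S_K$, which are bounded. By (5),

$$
(E_n-E)[\hat S_K-S_K]=o_P(n^{-1/2}),\qquad E_n[(\hat S_K-S_K)^2]=o_P(1).
$$

Finally, $E(W^0/M^0\mid X)=1$ and $\Gamma(u)1=0$, so $ES_K=\tau$. This proves statement a.

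**Step 5: the variance.** We can write $\Psi_K=f-\tau+T\psi_X(\xi)$, where $\psi_X$ is a polynomial of degree at most $L$ with bounded coefficients. Thus $\|S_K\|_{2+1/L}\le C$. Differentiating $W^0$ in $\xi$ multiplies it by $t/\theta$, so

$$
E[T\psi_X'(\xi)\mid X]=\Gamma(g)\,t=1 .
$$

Apply (7) to the polynomial $\eta\mapsto f-\tau+\psi_X(\theta\eta+\epsilon)$. The expectation of $T$ times its derivative is a bounded linear function of its coefficients. Therefore

$$
E[T\Psi_K^2\mid X,\epsilon]\ge c\,\theta^2\big(E[T\psi_X'(\xi)\mid X,\epsilon]\big)^2 .
$$

Jensen's inequality gives $V_K\ge c\theta^2$. This completes (6). ∎

### 5.3 Proof of Theorem 3

For sufficiency, use Theorem 1 in parts a and c, and Theorem 2 with $1/(2K+2)<\delta$ in part b. In each case $\sqrt n(\hat\tau_K-\tau)$ is tight along every sequence in $\mathcal Q_n$. Hence $\hat\tau_K\pm D/(2\sqrt n)$ satisfies (4) for large $D$.

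For necessity, we use random perturbations on a fine partition, as in Robins and Ritov (1997) and Balakrishnan et al. (2023). Let $X$ be uniform on $[0,1]$, let $Y(0)=0$ and $\hat m=0$, and let $\hat g$ be constant on each half of $[0,1]$.

A *mixed law* is specified by $\sigma$, the law of $\epsilon$, and a distribution of the pair $(m,g)$ for each half. Every unit draws its own pair and then follows Assumption 1 with $f=m-\theta\lambda(g)$. The target of the mixed law is $Ef$. We call the law *admissible* if it meets the constraints defining $\mathcal Q_n$, with strict inequality in those that involve expectations over $(m,g)$.

**Lemma 3.** Suppose that (4) holds. Consider, along a subsequence, two admissible mixed laws whose targets differ by at least $2D/\sqrt n$. Let $\mathsf h^2=\int(\sqrt{p_1}-\sqrt{p_2})^2$, where $p_1,p_2$ are their densities for one observation. Then $\liminf\sqrt n\,\mathsf h\ge1-2\alpha$.

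**Proof.** Fix $n$ and one of the mixed laws. Divide each half into $N$ equal cells, and draw one pair $(m,g)$ independently for each cell. This defines a random distribution $P$. As $N\to\infty$, the law of large numbers shows that $P\in\mathcal Q_n$ with probability tending to one, and that $\tau(P)$ converges in probability to the target of the mixed law. Unless two units fall in the same cell, which has probability at most $n^2/N$, a sample from the random $P$ can be coupled to equal a sample from the mixed law.

Consider the event that $|I_n|\le D/\sqrt n$ and that the distance from $I_n$ to the target is less than $D/(2\sqrt n)$. By the coupling and (4), it has probability at least $1-\alpha-o(1)$ under the mixed law. The events for the two targets are disjoint. The total variation distance between the two samples is thus at least $1-2\alpha-o(1)$, and it is at most $\sqrt n\,\mathsf h$. ∎

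In parts a and b, take $\hat g=I(X>1/2)$ and normal $\epsilon$. The *base law* has $\sigma=1$, $m=0$ and $g=\hat g$. Each mixed law in these parts agrees with the base law except where stated. In all three parts, the perturbations of $m$ and $g$ have $\psi_2$-norms $o(r_m)$ and $o(r_g)$, so the laws are admissible for large $n$.

**Part a.** For $\sigma=1$ and $e=\Phi(g)$, the density of $U$ given $T=1$ is

$$
q_{e,\theta}(y)=\frac{\phi(z)}{e}\,\Phi\Big(\frac{g+\theta z}{\sqrt{1-\theta^2}}\Big),\qquad z=y+\theta\lambda(g).
$$

Direct calculation gives

$$
q_{e,0}=\phi,\qquad \partial_\theta q_{e,\theta}|_{\theta=0}=0. \tag{15}
$$

For $|\theta|\le1/4$, $|g|\le2$ and $|\mu|\le1$, we have $q_{e,\theta}(y-\mu)\ge c\exp(-2y^2/3)$. Its derivatives in $(\mu,e,\theta)$ of order at most four are bounded by $C\exp(-2y^2/5)$.

Consider two mixtures of such laws with the same $\operatorname{pr}(T=0\mid X)$. If their densities on $T=1$ differ by at most $\delta\exp(-2y^2/5)$, then $\mathsf h\le C\delta$, because $\mathsf h^2\le\int(p_1-p_2)^2/p_1$.

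Suppose that $\sqrt n\mathcal R_n$ is unbounded. Along a subsequence, one of the following three cases occurs. Let $D'$ be a large constant.

*Case 1: $\sqrt n\,r_mr_g\to\infty$.* Choose positive $x_1=o(r_m)$ and $x_2=o(r_g)$ with $x_1x_2=D'/\sqrt n$. On the left half, draw a fair sign $i$ and put $e=e_i=1/2+ix_2$. Then draw a sign $j$ with $E(j\mid i)=\pm i/(4e_i)$ and put $m=jx_1$. The choice of $\pm$ gives two mixed laws, whose targets differ by $x_1x_2/(1-4x_2^2)$. On the left half, their densities on $T=1$ differ by

$$
\tfrac18\sum_{i,j=\pm1}ij\,q_{e_i,\rho}(y-jx_1).
$$

This mixed second difference vanishes at $\rho=0$, by (15). Hence $\mathsf h\le C|\rho|x_1x_2$.

*Case 2: $\sqrt n|\rho|r_g^2\to\infty$.* Define $x$ by $|\rho|x^2=D'/\sqrt n$. Compare the base law with the law that has $e=1/2\pm x$, with equal probabilities, on the left half. The second derivative of $\lambda\circ\Phi^{-1}$ at $1/2$ is $(16-4\pi)\phi(0)\ne0$, so the targets differ by at least $c|\rho|x^2$. The densities differ by a second difference in $e$ of $e\,q_{e,\rho}$. By (15), this difference and its first derivative in $\rho$ vanish at $\rho=0$. Hence $\mathsf h\le C\rho^2x^2$.

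*Case 3: $\sqrt n|\rho|r_m^2\to\infty$.* Again let $|\rho|x^2=D'/\sqrt n$. Compare the base law with the law that has $m\sim N(0,x^2)$ on both halves and $\sigma^2=1-x^2$. Under the second law, the treated outcome has density $q_{e,\theta'}$, where $\theta'=\rho\sqrt{1-x^2}$. The targets differ by $|\rho-\theta'|E\lambda(\hat g)\ge c|\rho|x^2$. By (15), $\mathsf h\le C|\rho|\,|\rho-\theta'|\le C\rho^2x^2$.

In every case, the targets differ by at least $cD'/\sqrt n$, while $\sqrt n\,\mathsf h\le C|\rho|D'\to0$. For $cD'\ge2D$, this contradicts Lemma 3.

**Part b.** Suppose that $r$ is not $O(n^{-\delta})$ for any $\delta>0$. Pass to a subsequence on which $rn^\delta\to\infty$ for every $\delta>0$.

We perturb only the left half, where the base law has $f=f_0=-\rho\lambda(0)$ and $g=0$. Let $\varphi$ be the $N(0,1-\rho^2)$ density. When $(f,g)=(f_0+a,b)$, the density of $y=Y-f_0$ on $T=1$ is

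$$
p_{a,b}(y)=\int_{-b}^\infty\phi(z)\varphi(y-a-\rho z)\,dz=\phi(y-a)\,\Phi\Big(\frac{b+\rho(y-a)}{\sqrt{1-\rho^2}}\Big).
$$

Let $Z(a,b)$ be the likelihood ratio of $(T,Y)$ relative to $(a,b)=(0,0)$. For $|a|,|b|\le1$, each of its derivatives is bounded by $C\exp(C|y|)$. So $Z$ is a smooth map into $L_2$ of the base law.

We claim that, at the origin, $\partial_aZ$ lies in the closed span of $\{\partial_a^j\partial_bZ:j\ge1\}$. All these functions vanish on $T=0$, and $\partial_a^j\partial_bp_{a,b}|_{a=b=0}=(-1)^j\phi(0)\varphi^{(j)}$. Let $\psi\in L_2(p_{0,0})$ satisfy $\int\psi\,\varphi^{(j)}=0$ for all $j\ge1$.

Since $p_{0,0}\ge c\,\varphi/(1+|y|)$, the Cauchy–Schwarz inequality shows that $|\psi|\varphi$ has all exponential moments. With $\bar\psi=\int\psi\varphi$, the function $(\psi-\bar\psi)\varphi$ integrates every Hermite polynomial to zero. Its Fourier transform is entire and has all derivatives zero at the origin. Hence $\psi=\bar\psi$ almost everywhere, and $\int\psi\,\partial_ap_{a,0}|_{a=0}=0$. This proves the claim.

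Let $\delta_0=(1-2\alpha)/(16D)$. By the claim, there are $J$ and $c_1,\dots,c_J$ such that, at the origin,

$$
\Big\|\partial_aZ-\sum_{j=1}^Jc_j\,\partial_a^j\partial_bZ\Big\|_2\le\delta_0 .
$$

Replace the derivatives by forward difference quotients with step $h$. This gives a signed measure $\nu$ on $[0,Jh]\times[0,h]$, with total mass zero and total variation $O(h^{-J-1})$. For small $h$,

$$
\int a\,d\nu=1,\qquad \Big\|\int Z\,d\nu\Big\|_2\le2\delta_0 .
$$

Take $h=n^{-1/(4J+4)}$, which is $o(r)$, and $x=4D/\sqrt n$. Let $\nu^\pm$ be the positive and negative parts of $\nu$. The measures $x\nu^+$ and $x\nu^-$ have the same mass, of order $O(n^{-1/4})$. Complete each to a probability distribution for $(a,b)$ by adding an atom at the origin.

The targets of the two resulting mixed laws differ by $x/2=2D/\sqrt n$. For large $n$, both laws have likelihood ratio at least $1/2$ relative to the base law, so $\mathsf h\le2x\delta_0$. Thus $\sqrt n\,\mathsf h\le(1-2\alpha)/2$, which contradicts Lemma 3.

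**Part c.** Pass to a subsequence on which $\sqrt n\,r^2\to\infty$, and take $g=\hat g=0$. Let $\zeta$ be a centred half-normal variable, with variance $v=1-2/\pi$. Put $x^2=D'/\sqrt n$, $\theta'=\rho\sqrt{1-x^2}$ and

$$
v_1=1-\rho^2-\theta'^2v,\qquad v_2=(1-\rho^2)(1-x^2)-\rho^2v .
$$

For large $n$, we have $v_2>0$ and $0<v_1-v_2\le x^2$. Consider two mixed laws, in which all summands are independent:

- $\sigma^2=1$, $\;m=0$ and $\epsilon\sim\theta'\zeta+N(0,v_1)$;
- $\sigma^2=1-x^2$, $\;m\sim N(0,v_1-v_2)$ and $\epsilon\sim\rho\zeta+N(0,v_2)$.

Both have $\operatorname{var}(\epsilon)=(1-\rho^2)\sigma^2$, as Assumption 1 requires. Under both, the treated outcome is distributed as $\rho\zeta_1+\theta'\zeta_2+N(0,v_1)$, where $\zeta_1,\zeta_2$ are independent copies of $\zeta$. Hence $\mathsf h=0$. The targets differ by $|\rho-\theta'|\lambda(0)\ge cD'/\sqrt n$, which contradicts Lemma 3 for large $D'$. ∎

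### 5.4 Proof of Corollary 2

Here $E_n$ denotes the training average. Put $\omega_n=\{s\log(2p)/n\}^{1/2}$, which tends to zero.

For the outcome fit, symmetrization and Hoeffding's maximal inequality give $|E_n[TUX]|_\infty=O_P(\{\log(2p)/n\}^{1/2})$. Since $\hat\beta$ is a minimizer,

$$
E_n[T(\hat m-m)^2]\le4\sqrt s\,|E_n[TUX]|_\infty=O_P(\omega_n).
$$

We use the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1). It states that if a matrix $\mathbf A$ has $N$ independent rows with identity second moment matrix and sub-Gaussian norm at most $C_1$, then for every set $\mathcal S$,

$$
E\sup_{v\in\mathcal S}\big||\mathbf Av|_2-\sqrt N|v|_2\big|\le CC_1^2\,E\sup_{v\in\mathcal S}|G'v|,
$$

where $G$ is a standard normal vector.

Apply this to the rows $\Sigma^{-1/2}T_iX_i$, where $\Sigma=E(TXX')$. Their sub-Gaussian norms are bounded, by strict overlap. For $\mathcal S=\{\Sigma^{1/2}v:|v|_1\le2\sqrt s\}$, the right side is at most $C\{s\log(2p)\}^{1/2}$. Using overlap again, we obtain $\|\hat m-m\|_2=O_P(\omega_n^{1/2})$.

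For the treatment fit, $\partial_z\Lambda=\Phi(z)-T$, so the loss is 1-Lipschitz. Symmetrization and the contraction inequality show that the excess population risk of $\hat\gamma$ is $O_P(\omega_n)$. With $\Delta=X'(\hat\gamma-\gamma)$, this excess risk equals

$$
E\int_g^{g+\Delta}\{\Phi(z)-\Phi(g)\}\,dz\ \ge\ c\,E\min(\Delta^2,|\Delta|)\ \ge\ c\min(\|\Delta\|_2^2,\|\Delta\|_2).
$$

The first inequality uses $|g|\le C_0$. The second follows from the Paley–Zygmund inequality and $\|\Delta\|_4\le C\|\Delta\|_2$. Hence $\|\Delta\|_2=O_P(\omega_n^{1/2})$.

The sub-Gaussian condition turns both $L_2$ bounds into $L_{2L}$ bounds, and truncation does not increase the error of $\hat g$. Theorem 2 therefore applies with $r=n^{-\delta/4}$. ∎

### 5.5 Other parameters of interest

Suppose that $Y(0)$ obeys the analogous assumptions, with correlation $\rho_0$. Replacing $(T,g,\eta,\rho)$ by $(1-T,-g,-\eta,-\rho_0)$ gives Theorems 1 and 2 for $E(Y(0))$. For the average causal effect, take the difference of the two scores. Statement a and the first two conditions in (6) are preserved. The lower bounds on the variance also remain valid, because they use only the event $T=1$, on which the score for $E(Y(0))$ is a function of $X$. Statements a–c and Corollary 1 therefore hold for $E(Y(1)-Y(0))$.
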